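# Logarithmic Settling Time of Sufficiently Damped Average Strategy Fictitious Play under Dispersed Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract—** Average strategy fictitious play (ASFP) with inertia is known to converge in congestion games where each player picks one resource, congestion is linear, and payoffs have no ties. We remove the last two restrictions together and bound the time to reach an exact equilibrium. Almost sure convergence holds, with ties allowed, for congestion functions whose slopes have a common sign and are bounded away from zero and infinity, under an oscillation condition met by piecewise polynomials. Suppose also that costs increase with congestion, that the number of nearly indifferent players grows at most linearly with the tolerance, and that either memory or inertia is strong enough. Then the expected number of stages at which anyone wishes to move is logarithmic in the initial potential gap, with constants independent of the number $N$ of players. For a fixed number of resources, bounded costs with slopes of order $1/N$, and independent preferences whose differences have bounded densities, sufficiently damped play stops at an exact pure Nash equilibrium within $O(\log N)$ stages with any prescribed probability below one. The damping needed does not depend on $N$. The order $\log N$ is optimal, and with too little damping the time can be exponential in $N$. The results apply to trip timing under marginal cost road pricing.

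## I. INTRODUCTION

A learning rule for a large population should require little information and should reach equilibrium within a realistic number of repetitions. Commuting illustrates both demands. A driver sees only aggregate traffic and chooses a departure time once a day, so a guarantee that needs even one day per driver says little about a city.

Joint strategy fictitious play with inertia [2] and its simplification ASFP, due to Xiao, Wang, Wongpiromsarn, You, Xie, Frazzoli and Rus [1], meet the first demand. In ASFP a supervisor announces a running average of the load on each resource, and each player moves to a best response with some probability. Theorem 4.1 of [1] gives almost sure convergence to a pure Nash equilibrium if congestion is linear and no player is ever indifferent between two actions. Its proof waits for the players to follow an improvement path one at a time. The resulting time bound is at least exponential in the number $N$ of players, so the second demand is left open.

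This paper makes three contributions. First, we prove convergence for resource-dependent nonlinear congestion functions in the presence of ties. The functions must be monotone in a common direction, with slopes bounded away from zero and infinity, and must have bounded oscillation. Examples show that neither monotonicity nor the oscillation bound can simply be deleted.

Second, we prove a rate for increasing costs. It depends on how many players are nearly indifferent at equilibrium, and it requires enough damping through memory or inertia. The expected number of stages at which someone wishes to move is then logarithmic in the initial potential gap. If there are no ties near equilibrium, the same bound holds for the time of the last move, up to a term logarithmic in the inverse of the local payoff gap. We also prove a logarithmic lower bound, and an exponential one for insufficient damping.

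Third, we show that large populations with independent, smoothly distributed preferences satisfy the hypotheses on the game with probability close to one. Sufficiently damped ASFP therefore finds an exact equilibrium of the trip timing game of [1], scaled to $N$ drivers, in $O(\log N)$ days.

Section II fixes notation and reviews earlier work, and Section III describes the dynamics. Section IV contains the main theorem and the lower bounds. Section V treats random populations and road pricing, and Section VI concludes.

## II. NOTATIONS AND RELATED WORK

There are $N\ge2$ players and $M\ge2$ resources. Player $i$ chooses one resource $x_i$, and $n_r(x)$ is the number of players on resource $r$ in the profile $x$. Her cost is

$$C_i(x)=c_{ix_i}+f_{x_i}(n_{x_i}(x)),\tag{1}$$

where the $c_{ir}$ are real numbers and $f_r:[1,N]\to\mathbb R$. The model of [1] is the case $c_{ir}=-V_{1i}(r)$, $f_r=-V_2$. A profile is a pure Nash equilibrium if no player can lower her cost alone. As in [3] and [1, Proposition 4.1], a unilateral move changes the mover's cost and the potential

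$$P(x)=\sum_i c_{ix_i}+\sum_r\sum_{k=1}^{n_r(x)}f_r(k)\tag{2}$$

by the same amount. Fix a minimizer $x^*$ of $P$, and put $n^*=n(x^*)$ and $G(x)=P(x)-P(x^*)$.

The closest convergence results after [1], [2] are those of Swenson, Eksin, Kar and Ribeiro [4] and of Aydın and Eksin [5] on inertial best responses in weakly acyclic games. Their approach needs predictions to become accurate when actions are repeated, so it essentially covers nonlinear congestion in the absence of ties. It relies on excluding ties, at least at equilibria. The probability of absorption obtained in [5] has the form $\epsilon^{M^N}$.

Fast convergence is known for other concurrent protocols. Even-Dar and Mansour [6] and Berenbrink et al. [7] obtain times doubly logarithmic in $N$ for load balancing. Ackermann et al. [8] reach approximate equilibria of symmetric games in logarithmic time. In these works players have no individual preferences, and migration probabilities are tuned to the current loads. Cantarella and Watling [9] study the stability of the mean process in traffic models with habit and memory. We know of no earlier logarithmic bound for exact convergence of ASFP.

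Several ideas below are borrowed. Freezing play until predictions are accurate comes from [1], [2]. Splitting a potential change into individual gains and an error term is as in [8]. Our prices are the usual node potentials of minimum cost flow [10]. Definition 4.1 is modelled on the margin condition of statistical classification [11], and the smoothing effect of diverse preferences on best responses appears in [12].

## III. ASFP SETUP

Let $\lambda\in(0,1]$ and $\rho=1-\lambda$. Starting from an arbitrary profile $x(0)$, define

$$w_{ir}(1)=\mathbf 1\{x_i(0)=r\},\qquad w_{ir}(t+1)=\rho w_{ir}(t)+\lambda\mathbf 1\{x_i(t)=r\}.\tag{3}$$

At stage $t\ge1$ the supervisor announces $\bar n_r(t)=\sum_iw_{ir}(t)$, and player $i$ predicts the cost

$$\bar C_i(r,t)=c_{ir}+f_r(\bar n_r(t)-w_{ir}(t)+1).\tag{4}$$

She is *restless* if $x_i(t-1)$ does not minimize (4). Her *target* $b_i(t)$ is then any minimizer, and otherwise it is $x_i(t-1)$. Independently of the others, she plays her target with probability $\xi_i(t)$ and repeats her action otherwise. Targets and probabilities may depend on the history. We write $\mathbb E_t$ for expectation given everything before the coin tosses of stage $t$.

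*Assumption 1:* There are $L>0$, $\mu\in(0,1]$ and an integer $\nu\ge1$ such that:

(i) The difference quotients of all the $f_r$ lie in $[\mu L,L]$ (the *increasing case*), or they all lie in $[-L,-\mu L]$.

(ii) For all resources $r,s$, real $c$, integers $k,k'$ and $e,e'\in(-1,1)$ for which the arguments stay in $[1,N]$, the set
$$\{\theta\in[0,1]:c+f_r(k+\theta e)-f_s(k'+\theta e')>0\}$$
is a union of at most $\nu$ intervals.

*Assumption 2:* There are constants with $0<\delta_1\le\xi_i(t)\le\delta_2<1$ for all $i,t$.

Part (ii) holds if each $f_r$ is a polynomial of degree at most $\nu$ between consecutive integers. The linear model of [1] has $\mu=\nu=1$, unless its slope is zero, in which case convergence is immediate.

Let $T$ be the last stage at which a player switches resource, with $T=0$ if nobody switches and $T=\infty$ if switching never ends. Let $S$ be the number of stages at which some player is restless.

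Rescaling costs does not affect play, so **we take $L=1$ in all propositions and proofs**.

Let $m_{ir}(t)$ be one plus the number of players other than $i$ on $r$ in $x(t)$. Write the argument of $f_r$ in (4) as $m_{ir}(t-1)+e_{ir}(t)$. By (3),

$$e_{ir}(1)=0,\qquad e_{ir}(t+1)=\rho\,[e_{ir}(t)+m_{ir}(t-1)-m_{ir}(t)].\tag{5}$$

If $Z_t$ players switch at stage $t$, then $|e_{ir}(t)|\le\Lambda_t$, where

$$\Lambda_1=0,\qquad\Lambda_{t+1}=\rho(\Lambda_t+Z_t).\tag{6}$$

Predicted costs are thus within $\Lambda_t$ of the true costs against $x(t-1)$. We measure the distance from rest by
$$\Theta_t=G(x(t-1))+\Lambda_t^2.$$

## IV. CONVERGENCE ANALYSIS OF ASFP

After describing the equilibria, we show that $\Theta_t$ falls geometrically to a bounded level. At that level only boundedly many players can be restless. We then show that they come to rest with a probability that does not depend on $N$ or on the size of payoff differences.

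### A. Structure of Pure Strategy Nash Equilibria

*Definition 4.1:* The *margin* of player $i$ is $\min_{r\ne x_i^*}C_i(r,x^*_{-i})-C_i(x^*)$. For $K,D\ge0$, the game is *$(K,D)$-dispersed* if, for every $d\ge0$, at most $K+Dd$ players have margin at most $Ld$.

Every game is $(N,0)$-dispersed. Section V gives populations for which neither parameter grows with $N$.

In the increasing case, extend each $f_r$ continuously to $\mathbb R$ with slope one. Call player $i$ *displaced* in $x$ if $x_i\ne x_i^*$, and let $A(x)$ be the number of displaced players.

*Proposition 4.1:* In the increasing case of Assumption 1, the following hold.

(i) If $x$ and $x'$ differ in $Z$ players and $f_r(n_r(x))\le q_r\le f_r(n_r(x)+1)$ for all $r$, then

$$0\le P(x')-P(x)-\sum_i(c_{ix_i'}+q_{x_i'}-c_{ix_i}-q_{x_i})\le Z(Z+1).\tag{7}$$

(ii) There are prices $p_r\in[f_r(n_r^*),f_r(n_r^*+1)]$ such that, for all $i,r$,

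$$h_i(r):=c_{ir}+p_r-c_{ix_i^*}-p_{x_i^*}\ge0.\tag{8}$$

(iii) Let the game be $(K,D)$-dispersed. Put $K_1=K+2D$, $\underline h_i=\min_{r\ne x_i^*}h_i(r)$ and $H(x)=\sum_ih_i(x_i)$. At most $K_1+Dd$ players have $\underline h_i\le d$. For weights $0\le a_i\le\delta\le1$,

$$\Big(\sum_ia_i\Big)^2\le5K_1^2+5\delta D\sum_ia_i\underline h_i.\tag{9}$$

At every profile,

$$H\le G\le H+A(A+1),\qquad A^2\le5K_1^2+5DH,\qquad A\le K_1+2D+H/2.\tag{10}$$

At every pure Nash equilibrium, $G\le A\le2K+8D$.

*Proof:* (i) A resource whose load changes by $\pm j$ contributes between $0$ and $j(j+1)/2$ to the middle expression. The increases sum to at most $Z$, and so do the decreases.

(ii) Form a directed graph on the resources and one extra vertex $o$. For each $i$ and $s\ne x_i^*$, add an arc $x_i^*\to s$ of length $c_{is}-c_{ix_i^*}$. Add arcs $o\to r$ of length $-f_r(n_r^*)$ and $r\to o$ of length $f_r(n_r^*+1)$.

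A cycle $o\to r\to o$ has positive length. The length of any other simple cycle is the change in $P$ when the corresponding players move along it, so it is nonnegative. The shortest distance $p_r$ from $r$ to $o$ therefore exists and satisfies the required inequalities.

(iii) The margin of $i$ is at most $\underline h_i+2$, which gives the count. Hence, for $d>0$,
$$\sum_ia_i\le\delta(K_1+Dd)+d^{-1}\sum_ia_i\underline h_i.$$
Optimizing over $d$ and using $(u+v)^2\le5u^2+\frac54v^2$ gives (9).

The first part of (10) is (7) based at $x^*$ with $q=p$. For the other two, let $a_i$ indicate the displaced players, and use (9) and the last display with $d=2$.

Finally, let $x$ be an equilibrium, and apply (7) with $x'=x^*$ and $q_r=f_r(n_r(x))$. Each displaced player has $c_{ix_i}+q_{x_i}-c_{ix_i^*}-q_{x_i^*}\le1$, so $G\le A$. Then (10) gives $A\le K_1+2D+A/2$. □

### B. Approach to Equilibrium

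The damping condition is

$$160\,D\le\max\Big\{\frac{\lambda\delta_1}{\delta_2^2},\ \frac{\delta_1}{\lambda}\Big\}.\tag{11}$$

For any $D$, it can be met by strong inertia (small $\delta_1,\delta_2$ with fixed ratio) or by long memory (small $\lambda$). In this subsection and the next, a *constant* depends only on $K,D,M,\mu,\nu,\lambda,\delta_1,\delta_2$. Put $\eta=\frac12\min\{\lambda,\delta_1\}$.

*Proposition 4.2:* Suppose that Assumptions 1 and 2 hold in the increasing case, that the game is $(K,D)$-dispersed, and that (11) holds. There are a constant $B\ge2$ and variables $Y_t\ge0$, determined by $x(0),\dots,x(t-1)$, such that

$$\mathbb E_tY_{t+1}\le(1-\eta)Y_t+B,\qquad Y_t\le B(1+\Theta_t),\qquad\Theta_t\le B(1+Y_t).\tag{12}$$

*Proof:* **Case 1: $160D\delta_2^2\le\lambda\delta_1$.** Put $\alpha=\delta_1/(4\delta_2)$ and
$$Y_t=\Theta_t-\alpha H(x(t-1)).$$
By (10), $\frac34\Theta_t\le Y_t\le\Theta_t$.

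Write $x=x(t-1)$, $G=G(x)$, $\Lambda=\Lambda_t$ and $q_r=f_r(n_r(x))$, and drop $t$ from $b_i$ and $\xi_i$. Let $J$ be the set of players with $x_i\ne x_i^*$ or $b_i\ne x_i^*$, and let $\sigma=\sum_{i\in J}\xi_i$. Only players in $J$ can switch, so $\mathbb E_tZ_t\le\sigma$ and $\mathbb E_tZ_t^2\le\sigma^2+\sigma$.

Put $g_i(r)=c_{ix_i}+q_{x_i}-c_{ir}-q_r$. The prediction $\bar C_i(r,t)$ is within $1+\Lambda$ of $c_{ir}+q_r$, so
$$g_i(b_i)\ge\max\{g_i(x_i^*),0\}-2(1+\Lambda).$$
Outside $J$ we have $g_i(b_i)=g_i(x_i^*)=0$. The lower bound in (7) gives $\sum_ig_i(x_i^*)\ge G$, and hence $\sum_i\xi_ig_i(b_i)\ge\delta_1G-2(1+\Lambda)\sigma$. The upper bound in (7) now gives
$$\mathbb E_tG(x(t))\le(1-\delta_1)G+2\Lambda\sigma+\sigma^2+4\sigma.$$
By convexity, $\Lambda_{t+1}^2\le\rho\Lambda^2+Z_t^2/\lambda$. Using $2\Lambda\sigma\le\lambda\Lambda^2/2+2\sigma^2/\lambda$ and $5\sigma\le\sigma^2+7$, we obtain
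$$\mathbb E_t\Theta_{t+1}-\Theta_t\le-\delta_1G-\tfrac\lambda2\Lambda^2+(5\sigma^2+7)/\lambda.$$

Let $s_x=\sum_i\xi_ih_i(x_i)$ and $s_b=\sum_i\xi_ih_i(b_i)$. The expected change of $H$ is $s_b-s_x$, and $s_x\le\delta_2G$. Each $i\in J$ has $h_i(x_i)+h_i(b_i)\ge\underline h_i$. Thus (9) and the hypothesis of this case give
$$5\sigma^2/\lambda\le25K_1^2/\lambda+\alpha(s_x+s_b).$$
The terms in $s_b$ cancel in the drift of $Y_t$, leaving
$$\mathbb E_tY_{t+1}-Y_t\le-\delta_1G-\tfrac\lambda2\Lambda^2+2\alpha s_x+\frac{25K_1^2+7}{\lambda}\le-\eta\Theta_t+\frac{25K_1^2+7}{\lambda}.$$
This proves (12).

**Case 2: $160D\lambda\le\delta_1$.** Choose $y_r^*\in[n_r^*,n_r^*+1]$ with $f_r(y_r^*)=p_r$, and define
$$\Psi(y)=\sum_r\int_{y_r^*}^{y_r}(f_r(v)-p_r)\,dv,\qquad W(x,q)=\sum_i\big[c_{ix_i}+q_{x_i}-c_{ix_i^*}-q_{x_i^*}-1\big]^+.$$
The function $\Psi$ is nonnegative and convex, its gradient is 1-Lipschitz, and $\Psi(n^*)\le M/2$. Put $q_r(t)=f_r(\bar n_r(t))$ and $\bar A_t=\sum_i(1-w_{ix_i^*}(t))$, so that $\bar A_{t+1}=\rho\bar A_t+\lambda A(x(t))$. Set
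$$Y_t=\Psi(\bar n(t))+\frac{2\lambda}{\delta_1}W(x(t-1),q(t))+\frac{8\lambda}{\delta_1}\bar A_t^2.$$

Abbreviate $q=q(t)$, $\bar A=\bar A_t$, $\Psi=\Psi(\bar n(t))$, $W=W(x(t-1),q)$ and $W'=W(x(t),q)$. Let $A$ and $H$ be evaluated at $x(t)$. Since $0\le\bar C_i(r,t)-c_{ir}-q_r\le1$, a player at her target contributes nothing to $W'$. Therefore $\mathbb E_tW'\le(1-\delta_1)W$.

The definition of $W'$ and the convexity of $\Psi$ give
$$H+(q-p)\cdot(n(x(t))-n^*)\le W'+A,\qquad(q-p)\cdot(\bar n(t)-n^*)\ge\Psi-M/2.$$
The vector $u=n(x(t))-\bar n(t)$ has sum zero and $\|u\|_1\le2(A+\bar A)$. Hence $\|u\|_\infty\le A+\bar A$ and $\|u\|_2^2\le2(A+\bar A)^2$. As $\bar n(t+1)=\bar n(t)+\lambda u$, we have
$$\begin{aligned}
\Psi(\bar n(t+1))&\le\rho\Psi+\lambda(W'+A-H+M/2)+\lambda^2(A+\bar A)^2,\\
W(x(t),q(t+1))&\le W'+2\lambda A(A+\bar A),\\
\bar A_{t+1}^2&\le\rho\bar A^2+\lambda A^2.
\end{aligned}$$
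Combine these with $(A+\bar A)^2+4A(A+\bar A)+8A^2-8\bar A^2\le16A^2-4\bar A^2$ to get
$$Y_{t+1}-Y_t\le-\lambda\Psi+\lambda W'+\frac{2\lambda}{\delta_1}(W'-W)-\frac{4\lambda^2}{\delta_1}\bar A^2+\lambda\Big(A-H+\frac M2+\frac{16\lambda}{\delta_1}A^2\Big).$$
By (10) and $80\lambda D/\delta_1\le\frac12$, the last parenthesis is at most a constant. The other terms have conditional expectation at most $-\lambda\Psi-\lambda W-4\lambda^2\bar A^2/\delta_1\le-\eta Y_t$. This is the drift bound.

For the two comparisons, let $A_-$ and $H_-$ be the values of $A$ and $H$ at $x(t-1)$. The recursions for $\bar A_t$ and $\Lambda_t$, together with
$$|A(x(v))-A(x(v-1))|\le Z_v\le A(x(v))+A(x(v-1)),$$
give
$$\lambda A_-\le\bar A\le A_-+\Lambda_t,\qquad\Lambda_t\le2\bar A/\lambda.$$
Also $\|q-p\|_\infty\le\|\bar n(t)-y^*\|_\infty\le\bar A+1$, so
$$\Psi\le M(\bar A+1)^2/2,\qquad|W-H_-|\le A_-(2\bar A+3).$$
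With (10), these inequalities bound each of $\bar A^2,\Psi,W$ by a constant times $1+\Theta_t$. They also bound each of $\Lambda_t^2,A_-^2,H_-$, and hence $\Theta_t$, by a constant times $1+Y_t$. □

### C. Exact Convergence of the Learning Process

With ties, an arbitrarily small prediction error can push a player out of an equilibrium. Waiting for accurate predictions is therefore not enough. We show instead that suitably spaced moves can include only a bounded number of such mistakes.

Fix $a\ge2$ and a set $\mathcal I$ of at most $k$ players with the following property:

$$G(x(t-1))\le a+1\ \text{ and }\ \Lambda_t\le a\quad\Longrightarrow\quad\text{all players restless at stage }t\text{ lie in }\mathcal I.\tag{13}$$

Put $\varepsilon=\mu/(8(\nu M^2+1))$, and let $\ell$ be the least positive integer with $\rho^\ell a\le\varepsilon$. Call a profile *calm* if no player can lower her true cost by $\mu/2$ or more.

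A *trial* starts at a stage with $\Theta_t\le a$. It *succeeds* if play follows the two steps below in alternation forever, and it *fails* at the first departure from them.

1. Nobody switches for $ℓ$ stages.
2. At the first later stage with a restless player, if there is one, exactly one player switches. If the profile is calm, she is the lowest-numbered restless player. Otherwise she is the lowest-numbered player who can gain at least $\mu/2$.

Trials are only a device of the analysis. By (6), $\Lambda_t\le a$ throughout a trial and $\Lambda_t\le\varepsilon$ during step 2. In particular, the player named in step 2 is always restless.

*Proposition 4.3:* Under Assumptions 1 and 2 and (13), there are $Q<\infty$ and $\pi>0$, depending only on $a,k,M,\mu,\nu,\lambda,\delta_1,\delta_2$, with the following properties.

(i) A trial contains at most $(Q+1)(\ell+1)$ stages with a restless player, and $G\le a+1$ until it fails.

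(ii) Given the past, a trial succeeds with probability at least $\pi$. In that event play stops at a pure Nash equilibrium.

(iii) Suppose that, at profiles with $G\le a+1$, every unilateral switch changes the mover's cost by at least $\gamma\in(0,1]$ in absolute value. Then any failure or switch of the trial occurs within its first $(Q+1)(\ell+1+\lceil\lambda^{-1}\ln(1/\gamma)\rceil)$ stages.

*Proof:* Consider play before failure. A *block* is a maximal sequence of consecutive switches made from calm profiles. A switch is *bad* if it does not strictly lower $P$. We first show that a block has at most $\nu M^2$ bad switches. If $\rho=0$, predictions are exact and there are none, so let $\rho>0$.

Suppose that $i$ makes a bad switch from $r$ to $s$ at stage $t$. We claim that *no other player has entered or left $r$ or $s$ earlier in the block*.

Otherwise, let $\tau<t$ be the last stage at which this happened. For $v\in\{r,s\}$, put $m_v=m_{iv}(\tau)$ and $d_v=m_{iv}(\tau-1)-m_v$. Only one player switched at $\tau$, so $d_r,d_s\in\{-1,0,1\}$ are not both zero and $d_rd_s\le0$. By Assumption 1(i), the function
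$$\psi(\theta)=f_r(m_r+\theta d_r)-f_r(m_r)-f_s(m_s+\theta d_s)+f_s(m_s)$$
has constant sign on $(0,1]$ and satisfies $\mu\theta\le|\psi(\theta)|\le2\theta$.

Let $\Delta=c_{ir}+f_r(m_r)-c_{is}-f_s(m_s)$. For $\tau<u\le t$, put $\theta_u=\rho^{u-\tau}$ and write
$$\bar C_i(r,u)-\bar C_i(s,u)=\Delta+\omega(u).$$
By (5), $e_{iv}(u)=\theta_u(d_v+e_{iv}(\tau))$, so $|\omega(u)-\psi(\theta_u)|\le2\varepsilon\theta_u$.

The switch at $t$ is bad but was predicted to be profitable. Thus $\Delta\le0<\Delta+\omega(t)$. It follows that $\omega(t)>0$, that $\Delta>-2\varepsilon$, that $\psi$ is positive, and that

$$\mu\theta_u/2\le\omega(u)\le3\theta_u\qquad(\tau<u\le t).\tag{14}$$

Against $x(\tau-1)$, resource $r$ was more expensive than $s$ for player $i$ by $\Delta+\psi(1)\ge\mu/2$. That profile is calm, so $i$ was not on $r$. She therefore entered $r$ at some stage $u\in(\tau,t)$, and at that stage $\Delta+\omega(u)\le0$. But $\rho^{t-u}\le\rho^\ell\le\mu/6$, so (14) gives $\omega(t)\le\omega(u)$. This contradicts $\Delta+\omega(t)>0$ and proves the claim.

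Now let $t_1<\dots<t_j$ be stages of bad switches from $r$ to $s$ in one block. By the claim applied to $t_j$, they all belong to one player $i$, and nobody else enters or leaves $r$ or $s$ between them. By (5), her predicted difference between $r$ and $s$ at stages $u\in[t_1,t_j]$ is a fixed function of $\theta=\rho^{u-t_1}$, of the form in Assumption 1(ii). It is positive at $t_1,\dots,t_j$. Between any two of these stages she returns to $r$, and it is then nonpositive. Hence $j\le\nu$, and the block has at most $\nu M^2$ bad switches.

Every switch raises $P$ by at most $2\varepsilon$. A switch from a profile that is not calm lowers $P$ by at least $\mu/2-2\varepsilon$. So $P$ rises by at most $\mu/4$ within a block, while a possibly empty block together with the next switch lowers it by at least $\mu/4$. Consequently $G\le a+1$ throughout, and at most $4a/\mu$ switches are made from profiles that are not calm.

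By (13), at most $M^k$ profiles are visited. No profile repeats along switches that strictly lower $P$, so a block has at most $(\nu M^2+1)M^k$ switches. The total number of switches is at most
$$Q=\lceil4a/\mu+1\rceil\big((\nu M^2+1)M^k+1\big).$$
This proves (i).

A stage with a restless player follows the prescription with conditional probability at least $\delta_1(1-\delta_2)^k$. Every other stage follows it surely. We may therefore take
$$\pi=\big(\delta_1(1-\delta_2)^k\big)^{(Q+1)(\ell+1)}.$$
In a successful trial, eventually nobody is restless and $\Lambda_t\to0$. The final profile is then an equilibrium, which proves (ii).

For (iii), after $\ell+\lceil\lambda^{-1}\ln(1/\gamma)\rceil$ stages without a switch we have $2\Lambda_t<\gamma$. From then until the next switch, a player is restless exactly when she can truly improve. So either someone is restless at once, or nobody ever is again. □

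We can now prove the main result.

**Theorem 4.1:** Consider ASFP with inertia in the game (1), under Assumptions 1 and 2 and from any initial profile. Ties are allowed.

(a) Almost surely $T<\infty$, and the final profile is a pure Nash equilibrium.

(b) Suppose that costs are increasing, that the game is $(K,D)$-dispersed, and that (11) holds. There is $\Gamma$, depending only on $K,D,M,\mu,\nu,\lambda,\delta_1,\delta_2$, such that

$$\mathbb E\,S\le\frac{8\ln(1+G(x(0))/L)}{\min\{\lambda,\delta_1\}}+\Gamma.\tag{15}$$

(c) In the setting of (b), let $\gamma\in(0,1]$. Suppose that every unilateral switch from a profile with $\|n(x)-n^*\|_\infty\le\Gamma$ changes the mover's cost by at least $\gamma L$ in absolute value. Then

$$\mathbb E\,T\le\frac{8\ln(1+G(x(0))/L)}{\min\{\lambda,\delta_1\}}+\Gamma\Big(1+\ln\frac1\gamma\Big).\tag{16}$$

*Proof:* (a) Since $\Lambda_t\le N/\lambda$, we can choose $a$ so that $\Theta_t\le a$ always. Let $\mathcal I$ contain all players. Start a trial at stage 1 and another after each failure. By Proposition 4.3(ii), almost surely one succeeds.

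(b) Take $Y_t$ and $B$ from Proposition 4.2, and put $y_0=2B/\eta$ and $a=B(1+y_0)$. Then $Y_t\le y_0$ implies $\Theta_t\le a$. When $Y_t>y_0$,

$$\mathbb E_tY_{t+1}\le(1-\eta/2)Y_t,\tag{17}$$

and Jensen's inequality gives
$$\mathbb E_t\ln(1+Y_{t+1}/y_0)\le\ln(1+Y_t/y_0)-\eta/4.$$
By optional stopping, the expected wait from stage $t$ until $Y\le y_0$ is at most $(4/\eta)\ln(1+Y_t/y_0)$. Let $\tau_0$ be the first stage with $Y\le y_0$. Since $Y_1/y_0\le1+G(x(0))$, the mean of $\tau_0$ is at most the first term of (15) plus a constant.

We next verify (13). If $G(x(t-1))\le a+1$, then (10) gives
$$\|n(x(t-1))-n^*\|_\infty\le A(x(t-1))\le a':=K_1+2D+(a+1)/2.$$
If also $\Lambda_t\le a$, each $\bar C_i(r,t)$ is within $a+a'+1$ of $c_{ir}+p_r$. A restless player is either displaced, so that $\underline h_i\le a+1$, or has a target other than $x_i^*$. In both cases she belongs to
$$\mathcal I=\{i:\underline h_i\le2(a+a'+1)\}.$$
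By Proposition 4.1(iii), the size of this set is at most a constant $k$.

Start a trial at $\tau_0$. After each failure, wait until $Y\le y_0$ and start another. At a failure at most $k$ players switch, each to her target. By (6) and (7), immediately afterwards
$$\Lambda\le a+k,\qquad G\le a+1+2(1+a)k+k(k+1).$$
By (12), the conditional mean of the next wait is therefore at most a constant. The expected number of trials is at most $1/\pi$. Each has at most a constant number of stages with a restless player. This proves (15).

(c) Enlarge $\Gamma$ so that $\Gamma\ge a'$. Proposition 4.3(iii) then applies, and the same count gives, for a large enough constant $\Gamma$,

$$\mathbb E\,(T-\tau_0)^+\le\tfrac12\Gamma\,(1+\ln(1/\gamma)).\tag{18}$$

Adding $\mathbb E\tau_0$ proves (16). □

*Remark 4.1:* Part (a) fails if either part of Assumption 1 is deleted.

For (i), take two players, three resources, $c_{ir}=0$, $f_r(y)=(y-5/4)^2$ and $3/4\le\lambda<1$. Once a player has moved, the other's unique predicted best response is the resource she left most recently. With targets chosen uniformly among best responses, play from $(1,1)$ continues with $(2,3),(1,3)$ with positive probability. From then on exactly one player is restless, and her target is the empty resource. Her move makes the other player restless, so switching almost surely never ends.

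For (ii), take three players, three resources, $\lambda<1$, $f_2(y)=f_3(y)=y$, and
$$f_1(1+\theta)=1+\theta+\kappa\theta^2\cos(\pi\ln\theta/\ln\rho),\qquad f_1(1)=1,$$
where $\pi$ has its usual meaning. Part (i) holds for small $\kappa>0$. Let resource 3 be dominant for players 2 and 3, who start on resources 1 and 2. With positive probability both leave at stage 1. If $c_{11}=c_{12}$ and $c_{13}$ is large, the best response of player 1 then alternates forever.

### D. Lower Bounds

**Theorem 4.2:** (a) Under Assumptions 1 and 2, in every $(K,D)$-dispersed game with increasing costs,
$$\Pr(T\le t)\le\Pr\big(\mathrm{Bin}(A(x(0)),(1-\delta_2)^t)\le2K+8D\big).$$
In particular, for fixed $K,D,\delta_2$, if a fixed positive fraction of the players start displaced, then $T=\Omega(\log N)$ with probability tending to one.

(b) Let $\lambda\in(0,1]$ and $\delta\in(0,1)$, and let $N\ge32/(\lambda\delta)$ be even. There is a linear two-resource game without ties that is $(0,16/(\lambda\delta))$-dispersed, together with an initial profile and probabilities $\xi_i(t)\in[\delta/2,\delta]$, such that
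$$\Pr(T\le t)\le(2t+3)\exp(-\lambda^2\delta^2N/2048)\qquad(t\ge2).$$

*Proof:* (a) Generate the coin tosses from independent uniform variables. A player whose variables exceed $\delta_2$ at stages $1,\dots,t$ has not moved by stage $t$. By Theorem 4.1(a) and Proposition 4.1(iii), the final profile has at most $2K+8D$ displaced players.

(b) Put $\zeta=\delta/(2-\delta)$ and $\beta=\lambda\zeta/(2-\lambda)\ge\lambda\delta/4$. Choose an irrational $\kappa\in[\beta/2,\beta]$, and set
$$f_1(y)=f_2(y)=y,\qquad c_{i1}=\kappa\big(i-\tfrac{N+1}2\big),\qquad c_{i2}=0.$$
There are no ties. The profile $x^*$ places the first half of the players on resource 1, and the margins are $1+|c_{i1}|$. At most $2d/\kappa\le16d/(\lambda\delta)$ of them are at most $d$.

Let $z(t)=(n_1(x(t))-n_2(x(t)))/N$ and $y(t)=(\bar n_1(t)-\bar n_2(t))/N$. Start with $|z(0)-\beta|\le1/N$. Take $\xi_i(1)=(\beta+\zeta)/(1+\beta)\in[\delta/2,\delta]$, and $\xi_i(t)=\delta$ for $t\ge2$.

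Consider an auxiliary process with the same coins, in which every target is resource 2 at odd stages and resource 1 at even stages. By induction, for $t\ge1$ its means $\mathbb Ez(t)$ and $\mathbb Ey(t)$ are within $1/N\le\beta/8$ of $(-1)^t\zeta$ and $(-1)^{t-1}\beta$, respectively. Its players are independent. Hoeffding's inequality therefore shows that
$$(-1)^{t-1}y(t)\ge3\beta/4$$
fails with probability at most $2e^{-N\beta^2/128}$ at each stage.

When this inequality holds, the predicted difference $c_{i1}+Ny(t)-w_{i1}(t)+w_{i2}(t)$ has the sign of $y(t)$ for every $i$, because $|c_{i1}|\le N\beta/2$ and $N\beta\ge8$. So ASFP agrees with the auxiliary process until the inequality first fails.

In the auxiliary process, a player whose coins succeed at stages $t$ and $t+1$ switches at $t+1$. Thus
$$\Pr(T\le t)\le2(t+1)e^{-N\beta^2/128}+(1-\delta^2)^N,$$
which implies the claim. □

*Remark 4.2:* For $\delta_1=\delta/2$ and $\delta_2=\delta$, condition (11) reads $D\lambda\delta\le\max\{\lambda,\delta\}^2/320$. Exponential time is possible at $D\lambda\delta=16$. The admissible range of $D$ is therefore optimal up to a constant factor whenever $\lambda$ or $\delta$ is bounded away from zero.

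## V. APPLICATION OF ASFP TO ROAD PRICING

### A. Large Populations with Random Preferences

When capacity grows in proportion to demand, one driver changes travel cost by order $1/N$. In this scaling, smoothly distributed preferences provide both the dispersion and the local payoff gap needed in Theorem 4.1.

**Theorem 5.1:** Fix $M,\mu,\nu,\lambda,\delta_1,\delta_2$ and positive numbers $L_0,\varphi,\bar c$. For each $N$, suppose that:

- the $f_r$ are deterministic, and Assumptions 1 and 2 hold in the increasing case with $L=L_0/N$;
- the vectors $(c_{ir})_r$ are independent across players, and each $c_{ir}-c_{is}$ with $r\ne s$ has a density bounded by $\varphi$;
- $|c_{ir}|\le\bar c$, and $|f_r|\le\bar c$ on $[1,N]$;
- condition (11) holds with $D=9M^2\varphi L_0$.

Then for every $\epsilon>0$ there is $\Gamma_\epsilon$, independent of $N$, such that the following holds from any initial profile. With probability at least $1-\epsilon$ over preferences and play, ASFP stops at a pure Nash equilibrium $x$ with
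$$T\le\frac{8\ln N}{\min\{\lambda,\delta_1\}}+\Gamma_\epsilon,\qquad G(x)\le\frac{\Gamma_\epsilon}{N}.$$

*Proof:* Rescale so that $L=1$, and put $\beta=M^2\varphi L_0$. For a fixed vector $q$ and any player $i$,

$$\Pr\big(|c_{ir}+q_r-c_{is}-q_s|\le d\text{ for some }r\ne s\big)\le\beta d/N.\tag{19}$$

The loads $n^*$ depend on all preferences, so we first remove this dependence. For a set $J$ of $k\ge1$ players, let $n^J$ be the loads of a potential minimizer of the game without $J$, chosen using only the remaining players' costs. We claim that

$$\|n^J-n^*\|_\infty\le k.\tag{20}$$

Let $p'$ be prices for the smaller game, as in Proposition 4.1(ii), and let $U=\{r:p_r>p_r'\}$. By (8), a remaining player who uses $U$ in $x^*$ also uses $U$ in the smaller game. So $\sum_{r\in U}(n_r^*-n_r^J)\le k$. Every term is nonnegative, since $f_r(n_r^*+1)\ge p_r>p_r'\ge f_r(n_r^J)$. The symmetric argument gives $n_r^J=n_r^*$ where $p_r'>p_r$. Where the prices agree, the loads differ by at most one. This proves (20).

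Let $X_d$ count the players with margin at most $d$. If all players in $J$ are counted, then by (20) each satisfies the event in (19) with $q_r=f_r(n_r^J)$ and tolerance $d+2k+1$. Conditioning on the players outside $J$ and summing over $J$ gives
$$\mathbb E[X_d(X_d-1)\cdots(X_d-k+1)]\le(\beta(d+2k+1))^k.$$
This is trivially true for $k>N$ as well. For an integer $d\ge1$, take $k=\lceil\sqrt d\rceil\le d$. For $K'>0$, Markov's inequality gives
$$\Pr(X_d\ge K'+k+8\beta d)\le\Big(\frac{4\beta d}{K'+8\beta d}\Big)^k\le2^{-\sqrt d}.$$
By dominated convergence, the sum of the middle terms over $d$ tends to zero as $K'\to\infty$. Also $k\le\beta d+1+1/(4\beta)$. Rounding real $d$ upward, we obtain a $K$, independent of $N$, such that the game is $(K,9\beta)$-dispersed with probability at least $1-\epsilon/4$.

Let $\Gamma$ be the corresponding constant of Theorem 4.1. At a profile with $\|n(x)-n^*\|_\infty\le\Gamma$, the loads in any cost comparison of player $i$ are within $\Gamma+2$ of $n^{\{i\}}$. For each pair of resources there are at most $(2\Gamma+5)^2$ such pairs of loads, and they are independent of her preferences. A union bound shows that the gap condition in Theorem 4.1(c) fails with probability at most $(2\Gamma+5)^2\beta\gamma$. Choose $\gamma$, independent of $N$, to make this at most $\epsilon/4$.

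Fix a game with both properties. Changing actions one at a time shows that $G(x(0))\le4\bar cN^2/L_0$ in rescaled units. By (17),
$$\Pr(\tau_0>t+1)\le(1-\eta/2)^t(1+G(x(0))).$$
Outside an event of probability $\epsilon/4$, therefore, $\tau_0$ is at most $(4/\eta)\ln N$ plus a number independent of $N$. By (18) and Markov's inequality, $T-\tau_0$ is bounded independently of $N$ outside another such event. Finally, Proposition 4.1(iii) gives $G(x)\le(2K+8D)L_0/N$ in the original units. □

### B. Trip Timing with and without a Road Price

In the trip timing model of [1], the resources are departure times and $c_{ir}=\alpha_i|r-\hat T_i|$. Here $\hat T_i$ is the preferred time of driver $i$, and $\alpha_i>0$ is her cost per unit of deviation. Suppose that all these variables are independent, with uniformly bounded densities on fixed bounded intervals, and that $\alpha_i\ge\alpha_0>0$.

For $r<s$, the difference $c_{ir}-c_{is}$ equals $\pm\alpha_i(s-r)$ when $\hat T_i\notin(r,s)$, and $\alpha_i(2\hat T_i-r-s)$ otherwise. Conditioning on $\hat T_i$ in the first case and on $\alpha_i$ in the second shows that it has a bounded density.

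Let $f_r(y)=g_r(y/N)$, where each $g_r$ is a fixed polynomial that is convex with positive derivative on $[0,1]$. Assumption 1 holds with $\mu,\nu,L_0$ independent of $N$. Theorem 5.1 therefore applies to the road without a price whenever (11) holds.

Now charge the marginal cost toll $(y-1)(f_r(y)-f_r(y-1))$, which for linear congestion is the price in [1, Theorem 5.1]. Drivers face the polynomial
$$\hat f_r(y)=yf_r(y)-(y-1)f_r(y-1).$$
On $[1,N]$ its derivative lies between $2\min g_r'/N$ and $(2\max g_r'+\max g_r'')/N$, with extrema taken over $[0,1]$. Theorem 5.1 applies again, provided (11) holds for the new $L_0$.

Since $\sum_{k=1}^n\hat f_r(k)=nf_r(n)$, the potential of the tolled game is the drivers' total cost excluding tolls. With probability at least $1-\epsilon$, they therefore settle within $O(\log N)$ days at an exact equilibrium whose total cost is within $O(1/N)$ of the social optimum.

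## VI. CONCLUSIONS

Under Assumptions 1 and 2, ASFP with inertia converges even when congestion is nonlinear and payoffs have ties. With increasing costs, dispersed preferences, a local payoff gap and sufficient damping, it reaches an exact equilibrium in logarithmic time. That order is optimal, and the damping condition cannot be dropped.

The additive constant in our bound has no direct dependence on $N$, but it grows very quickly with $K$. The rate is thus an asymptotic statement, and it gives little information when many drivers are nearly indifferent. Reducing this constant, finding the exact damping threshold when $\lambda$ and $\delta_2$ are both small, and treating players who use several resources at once remain open.
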